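# LÉVY MODELLING OF SPARSE SIGNALS AND THE LARGEST MAXISET OF PRIORS

Claude

*Autonomous unpublished manuscript*

The purpose of this paper is to find out how well a sparse random signal can be recovered from white noise when its law is unknown. Following a suggestion of Rivoirard, we assess an estimator by its maxiset of priors, the set of prior distributions under which its Bayes risk has a prescribed rate. Sparsity is modelled by arbitrary Lévy processes and their iterated integrals. For these priors we determine the order of the Bayes risk, with no regularity or moment assumption, and we construct one estimator that attains it for all of them. Its maxiset thus contains that of every other estimator, at every rate down to the parametric one. We also find the exact price of not knowing the law of a Lévy process of infinite activity with a logarithmic moment. When risks are accumulated over noise levels, the posterior mean of a single prior is asymptotically within a factor $3/2$ of the Bayes risk, and no procedure guarantees a smaller factor. The factor is $1$ for processes with a positive index.

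Key words: Bayes risk, empirical Bayes, free-knot splines, Lévy processes, maxisets, oracle inequality, sparsity, white noise model.

2020 Mathematics Subject Classification: 62C10, 62C12, 62G05, 60G51.

## 1. Introduction

**1.1. Model.** We observe
$$dY(u)=f(u)\,du+\varepsilon\,dW(u),\qquad u\in[0,1],\tag{1}$$
where $f\in L_2[0,1]$ is unknown, $\varepsilon>0$ is known and $W$ is a Brownian motion. In an orthonormal basis, (1) reads $x_k=\theta_k+\varepsilon\xi_k$, which is the model of Rivoirard [16] with $\sigma_k=1$. The loss is $\|\hat f-f\|^2$, where $\|\cdot\|$ is the $L_2$-norm. An estimator is a measurable function of $(\varepsilon,Y)$ and possibly of an independent randomization.

**1.2. Bayesian model and Bayes risk.** In [16], sparsity is described by giving the $\theta_k$'s independent laws, each a mixture of a point mass at zero and a heavy-tailed density. The same idea can be expressed without a basis. If the increments of $f$ on a fine grid are independent draws from such a mixture, then $f$ is close to a compound Poisson process, and the limits of these processes are the Lévy processes. With $\mathcal Vg(u)=\int_0^ug$, we therefore consider
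$$(M)\qquad f=L_0+\mathcal VL_1+\dots+\mathcal V^mL_m,$$
where $L_0,\dots,L_m$ are independent real Lévy processes. The process $L_j$ has Gaussian variance $a_j\ge0$, Lévy measure $\nu_j$ and an arbitrary drift (see Sato [18]). We call the law $\Pi$ of $f$ a *Lévy prior of order $m$*, and we denote by $\mathcal L$ the class of all Lévy priors of all orders. It contains gamma and stable processes, integrated Brownian motions and splines with random knots. These are the basic sparse models of Unser and Tafti [19].

With $f\sim\Pi$ independent of $W$, we set
$$R_\varepsilon(\hat f,\Pi)=\mathbb E\|\hat f-f\|^2,\qquad B_\varepsilon(\Pi)=\inf_{\hat f}R_\varepsilon(\hat f,\Pi).$$
So $B_\varepsilon(\Pi)$ is the risk of a statistician who knows $\Pi$.

**1.3. The maxiset theory and sets of priors.** The maxiset of an estimator, introduced in [6, 13], is the set of signals that it estimates at a given rate. Rivoirard [16] showed that the posterior median and mean of his model have the same maxisets as thresholding. He ended with several questions, two of which concern us. Is there a meaningful notion of optimality in this theory, and which estimators are optimal? And what is the largest set of *priors* under which an estimator attains a given rate?

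The first question has been studied within restricted families of rules, for instance by Autin, Picard and Rivoirard [2]. The second one suggests a way to compete with all estimators.

**Definition 1.** The maxiset of priors of $\hat f$ at the rate $\rho_\varepsilon$ is
$$MP(\hat f,\rho_\varepsilon)=\Big\{\Pi\in\mathcal L:\ \limsup_{\varepsilon\to0}\rho_\varepsilon^{-2}R_\varepsilon(\hat f,\Pi)<\infty\Big\}.$$
The ideal maxiset $MP^*(\rho_\varepsilon)$ is defined in the same way with $B_\varepsilon(\Pi)$. An estimator is *optimal* if $MP(\hat f,\rho_\varepsilon)=MP^*(\rho_\varepsilon)$ for every rate $\rho_\varepsilon\ge\varepsilon$.

The set $MP^*(\rho_\varepsilon)$ is the union of the maxisets of all estimators. An optimal estimator must therefore match the Bayes rule of every Lévy prior, after seeing one noisy path.

This is the empirical Bayes problem of Robbins [17] in a function space. It is well understood when the coordinates are independent; see [5, 11] for recent solutions by hierarchical priors. For wavelets, Zhang [23] competes with the best coordinatewise rule. That benchmark is too weak here, because one jump affects coefficients at all resolution levels (see Section 2.4).

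For a known Lévy prior, Kamilov, Pad, Amini and Unser [12] compute the Bayes rule numerically. Fageot, Unser and Ward [7] study the exponents of wavelet approximation of the paths. The closest work is that of Aurzada and Dereich [1] on the coding complexity of general Lévy processes. Their bounds involve the function $\Psi$ below, which goes back to Pruitt [15], and a logarithmic integral of the kind met in Section 3. They concern the coding of a known process, and do not give the estimation risk at a fixed noise level.

**Definition 2.** For $r>0$, let
$$\Psi_j(r)=\frac{a_j}{r^2}+\int\min\Big(1,\frac{x^2}{r^2}\Big)\nu_j(dx).$$
The *effective dimension* $N_\varepsilon$ of $\Pi$ is the solution $N\ge1$ of
$$N=1+\sum_{j=0}^m\Psi_j\big(\varepsilon N^{j+1/2}\big).\tag{2}$$

The solution exists and is unique, since each $\Psi_j$ is continuous and nonincreasing.

**1.4. Maxiset results.** We construct an estimator $\hat f^*$ such that, for every Lévy prior and every $\varepsilon$ with $N_\varepsilon\ge2$,
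$$c_m\,\varepsilon^2N_\varepsilon\le B_\varepsilon(\Pi)\le R_\varepsilon(\hat f^*,\Pi)\le C_m\,\varepsilon^2N_\varepsilon$$
(Theorems 1 and 2). The constants depend only on $m$, which $\hat f^*$ does not use. It follows that $\hat f^*$ is optimal. At polynomial rates, the ideal maxiset is described by Pareto-type bounds on the Lévy measures, analogous to the condition in Theorem 7 of [16].

**1.5. The price of not knowing the prior.** One may then ask whether the ratio $R_\varepsilon/B_\varepsilon$ can be made to tend to $1$ for all Lévy processes of infinite activity. It cannot: every estimator loses at least a factor $3/2$ on one of them (Theorem 4). For risks accumulated over noise levels, the Bayes rule of one hierarchical prior never loses more, under a logarithmic moment condition (Theorem 3). For processes with a positive index it loses nothing.

The constant has a simple interpretation. Locating a large jump costs $2\varepsilon^2$, and estimating its size costs $\varepsilon^2$. Knowledge of the Lévy measure may remove the second cost, but not the first.

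**1.6. Contents.** Section 2 constructs $\hat f^*$ and determines its maxisets. Section 3 deals with exact constants. The two technical propositions of Section 2 are proved in Section 4.

## 2. Maxisets of Lévy Priors

**2.1. The estimator and its properties.** Let $\tau$ be a finite partition of $[0,1]$ into intervals, whose endpoints we call knots. For $n\in\{1,2,4,\dots\}$, set
$$\ell_n(I)=1+\log_+\frac1{n|I|},\qquad \Lambda(\tau)=\min_n\Big\{n+\sum_{I\in\tau}\ell_n(I)\Big\}.$$
If $\tau$ consists of $k$ intervals of comparable lengths, $\Lambda(\tau)$ is of order $k$.

Let $\mathcal S_d$ be the set of pairs $(\varphi,\tau)$ such that $\varphi$ is a polynomial of degree at most $d$ on each interval of $\tau$. We let $\hat f_d$ be a function $\varphi$ minimizing, to within $\varepsilon^2$,
$$\mathrm{crit}(\varphi,\tau)=\|\varphi\|^2-2\int\varphi\,dY+K_d\,\varepsilon^2\Lambda(\tau)\tag{3}$$
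over $\mathcal S_d$. The constant $K_d$ is fixed in Section 4, where the infimum is also shown to be almost surely finite. The integral is defined by integration by parts, so (3) is continuous in the knots and coefficients. We obtain a measurable choice by taking the first suitable pair with rational knots and coefficients.

To choose $d$, draw an independent Brownian motion $W'$ and put $Y^\pm=Y\pm\varepsilon W'$. Given $f$, these are independent observations with noise level $\varepsilon'=\sqrt2\,\varepsilon$. Compute the $\hat f_d$'s from $Y^+$, and let $\hat f^*$ be the first of them that minimizes, to within $\varepsilon'^2$,
$$\|\hat f_d\|^2-2\int\hat f_d\,dY^-+\varepsilon'^2d.\tag{4}$$

**Proposition 1.** *For every $d\ge0$ there is a constant $C_d$ such that, for all $f\in L_2[0,1]$, $\varepsilon>0$ and $(g,\omega)\in\mathcal S_d$,*
$$\mathbb E_f\|\hat f^*-f\|^2\le9\|g-f\|^2+C_d\,\varepsilon^2\Lambda(\omega).$$

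**Remark 1.** The method is penalized least squares, as in Birgé and Massart [4]. Penalties involving the logarithms of the lengths are used by Verzelen, Fromont, Lerasle and Reynaud-Bouret [21] for change-point detection. What we need from Proposition 1 is that each piece costs a constant on average, whatever the number of pieces and the sizes of the jumps. Some dependence on the lengths is necessary, since logarithmic factors cannot be avoided in the worst case (Gao, Han and Zhang [8]).

The lower bound rests on the next result. It says that a normalized Lévy signal cannot be estimated accurately even when its final state is known.

**Proposition 2.** *Let $j\ge0$ and $\beta>0$, and let $L$ be a Lévy process with $\beta\le\Psi(1)\le1$. Suppose that $F=\mathcal V^jL$ is observed in* (1) *with $\varepsilon=1$, together with $\Xi=(\mathcal V^iL(1))_{0\le i\le j}$. Then every estimator satisfies $\mathbb E\|\hat F-F\|^2\ge c$, where $c>0$ depends only on $j$ and $\beta$.*

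**2.2. The risk of $\hat f^*$.** We begin with the upper bound.

**Theorem 1.** *For every Lévy prior $\Pi$ of order $m$ and every $\varepsilon>0$,*
$$R_\varepsilon(\hat f^*,\Pi)\le C_m\,\varepsilon^2N_\varepsilon,$$
*where $C_m$ depends only on $m$.*

*Proof.* Write $N=N_\varepsilon$ and $r_j=\varepsilon N^{j+1/2}$. Let $n$ be the power of $2$ in $[N,2N)$. Decompose
$$L_j(u)=b_ju+M_j(u)+H_j(u),$$
where $H_j$ is the sum of the jumps of modulus larger than $r_j$. Then $M_j$ is a martingale whose variance per unit time is $v_j\le r_j^2\Psi_j(r_j)$. By (2), the jump times of $H_0,\dots,H_m$ form a Poisson process of rate $\lambda\le N$.

Let $\omega$ have as knots these jump times and the points $k/n$. For $k/n\le u<(k+1)/n$, set
$$g(u)=f(u)-\sum_{j=0}^m\int_{k/n}^u\frac{(u-y)^j}{j!}\,dM_j(y).$$
Then $(g,\omega)\in\mathcal S_{m+1}$ and
$$\mathbb E\|g-f\|^2\le\sum_jv_jn^{-2j-1}\le\varepsilon^2\sum_j\Psi_j(r_j)\le\varepsilon^2N.$$

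For $0<x<1$, count the intervals of $\omega$ shorter than $x/n$. The expected number starting at a grid point is at most $\lambda x$. The expected number starting at a Poisson point is at most $\lambda(\lambda x/n+x)\le2\lambda x$. Hence
$$\mathbb E\sum_{I\in\omega}\log_+\frac1{n|I|}\le\int_0^13\lambda x\,\frac{dx}x=3\lambda,$$
and $\mathbb E\Lambda(\omega)\le2n+4\lambda\le8N$. It remains to apply Proposition 1 conditionally on $L_0,\dots,L_m$. $\square$

**2.3. The Bayes risk and the ideal maxiset.** In the other direction, we have:

**Theorem 2.** *For every Lévy prior $\Pi$ of order $m$ and every $\varepsilon>0$ such that $N_\varepsilon\ge2$,*
$$B_\varepsilon(\Pi)\ge c_m\,\varepsilon^2N_\varepsilon,$$
*where $c_m>0$ depends only on $m$.*

*Proof.* Keep the notation $N,r_j$ and put $h=1/N$. By (2), there is a $j$ such that
$$\frac1{2m+2}\le h\Psi_j(r_j)\le1.$$
Take $\lfloor N\rfloor$ nonoverlapping blocks of length $h$. On a block $[y,y+h]$, the process
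$$L(u)=r_j^{-1}\big(L_j(y+hu)-L_j(y)\big),\qquad u\in[0,1],$$
is a Lévy process with $\Psi(1)=h\Psi_j(r_j)$.

Reveal to the statistician the processes $L_i$ for $i\ne j$, the increments of $L_j$ outside the block, and the vector $\Xi$ associated with $L$. This determines $f$ outside the block, so the observations there carry no further information. Inside the block, since $h^{j+1/2}r_j=\varepsilon$, the function $\varepsilon^{-1}\sqrt h\,f(y+hu)$ equals $\mathcal V^jL(u)$ plus a known function, and it is observed with unit noise.

By Proposition 2, the expected integrated squared error on the block is at least $c\varepsilon^2$. Summing over the blocks proves the theorem. $\square$

Theorems 1 and 2 together answer the question of optimality.

**Corollary 1.** *There is a constant $C_m'$ such that, for all Lévy priors of order $m$ and all $\varepsilon>0$,*
$$R_\varepsilon(\hat f^*,\Pi)\le C_m'\big(B_\varepsilon(\Pi)+\varepsilon^2\big).$$
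*The estimator $\hat f^*$ is optimal: for every rate $\rho_\varepsilon\ge\varepsilon$,*
$$MP(\hat f^*,\rho_\varepsilon)=MP^*(\rho_\varepsilon)=\{\Pi\in\mathcal L:\ \varepsilon^2N_\varepsilon=O(\rho_\varepsilon^2)\}.$$

The term $\varepsilon^2$ cannot be dropped, because a deterministic drift has Bayes risk zero.

**Corollary 2.** *Let $0<q<2$. A Lévy prior belongs to $MP^*(\varepsilon^{1-q/2})$ if and only if, for each $j$ such that $q<1/(j+1)$,*
$$a_j=0\quad\text{and}\quad\sup_{0<r\le1}r^{\alpha_j}\nu_j(|x|>r)<\infty,\qquad\text{where }\ \frac1{\alpha_j}=\frac1q-j-\frac12.$$

*Proof.* We have $N_\varepsilon\le n$ if and only if $1+\sum_j\Psi_j(\varepsilon n^{j+1/2})\le n$. Since $\Psi_j(r)$ is nonincreasing and $r^2\Psi_j(r)$ is nondecreasing, $N_\varepsilon=O(\varepsilon^{-q})$ is equivalent to
$$\Psi_j\big(\varepsilon^{1-q(j+1/2)}\big)=O(\varepsilon^{-q})\quad\text{for every }j.$$
This is automatic when $q\ge1/(j+1)$. Otherwise it means that $\Psi_j(r)=O(r^{-\alpha_j})$ as $r\to0$, with $\alpha_j<2$. We conclude from the identity $r^2\Psi_j(r)=a_j+2\int_0^ry\,\nu_j(|x|>y)\,dy$. $\square$

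**2.4. First conclusions.** A $j$ times integrated $\alpha$-stable process has Bayes risk of order $\varepsilon^{2-q}$, where $1/q=j+1/2+1/\alpha$. A gamma process has Bayes risk of order $\varepsilon^2\log(1/\varepsilon)$. The theorems also apply to Lévy measures that behave differently at different scales, for which the risk has no exponent.

Let us compare $\hat f^*$ with the rules of [16], used in the Haar basis. Under a symmetric $\alpha$-stable prior, the coefficients at level $i$ are distributed as $2^{-i/q}S$, where $S$ is a fixed stable variable and $1/q=1/2+1/\alpha$. A rule that vanishes for $|x_k|\le2\lambda$, with $\varepsilon\le\lambda\le1$, has risk at least
$$\mathbb P(|\xi_1|\le1)\sum_k\mathbb E\,\theta_k^2\mathbf 1_{|\theta_k|\le\lambda}\ge c\lambda^{2-q},$$
as one sees by keeping the first level with $2^{-i/q}\le\lambda$. For the thresholding rule and the posterior median of [16], $\lambda/\varepsilon\to\infty$. Their maxisets at the rate $\varepsilon^{1-q/2}$ therefore miss this prior.

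Moreover, no rule estimating each Haar coefficient $\theta_k$ from $x_k$ alone is optimal, whatever its hyperparameters. Take a standard Poisson process. With probability at least $2^{-i}/e$, the support of a given wavelet of level $i$ contains exactly one jump. The coefficient is then uniform on an interval of length $2^{-i/2-1}$. Each level with $2^{-i/2-1}\ge\varepsilon$ thus contributes at least $c\varepsilon^2$, and the total risk is at least $c\varepsilon^2\log(1/\varepsilon)$. Here $N_\varepsilon\le2$, so the risk of $\hat f^*$ is $O(\varepsilon^2)$.

## 3. Exact Constants for Lévy Processes

In this section $m=0$, and we drop the index $j$. We index risks by the sample size $t=\varepsilon^{-2}$, writing $R(t)$ and $B(t)$, and we set
$$\bar R(t)=\int_0^tR(s)\,ds,\qquad\bar B(t)=\int_0^tB(s)\,ds.$$
We consider the processes that satisfy
$$(H)\qquad\Psi(0+)=\infty,\qquad\int_{|x|>1}\log|x|\,\nu(dx)<\infty.$$
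The first condition only excludes compound Poisson processes with drift, and it implies $N_\varepsilon\to\infty$. Constants may now depend on $\Pi$.

**3.1. Information and a hierarchical prior.** Let $P_f$ be the law of $Y$ given $f$, and $P_\Pi$ its mixture under $\Pi$. Let $Q$ be a prior with $\int\|g\|^2Q(dg)<\infty$, and let $\hat f^Q$ be its posterior mean. We write
$$\mathcal I(t)=I(f;Y),\qquad\mathcal D(t)=\mathrm{KL}(P_\Pi,P_Q)$$
for the mutual information under $\Pi$ and the Kullback–Leibler divergence. Weissman [22], extending [10, 20], proved that
$$\bar R(t)=2\mathcal I(t)+2\mathcal D(t)\qquad\text{for }\hat f=\hat f^Q,\tag{5}$$
when $\Pi$ also has a finite second moment. He also showed that $\bar R(t)/t$ is then the risk of the causal filter built from $Q$. No and Weissman [14] use this to obtain filters of small regret from mixture priors.

Applying (5) to point masses and integrating extends it to every $\Pi$. Taking $Q=\Pi$ gives $\bar B=2\mathcal I$ under a finite second moment. In general, conditioning on $\|f\|\le K$ and letting $K\to\infty$ gives, by lower semicontinuity of mutual information,
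$$\bar B(t)\ge2\mathcal I(t).\tag{6}$$
We shall also use that $I(f;Y)\ge I(f;Y\mid G)$ whenever $(f,G)$ is independent of $W$.

**Lemma 1.** (i) *Let $g$ be a random function of law $\Gamma$, with $(f,g)$ independent of $W$. Then*
$$\mathcal D(t)\le\mathrm{KL}(\Gamma,Q)+\tfrac t2\,\mathbb E\|f-g\|^2.$$
*If $g$ is discrete, with entropy $\mathrm{Ent}(g)$, then $\mathcal I(t)\le\mathrm{Ent}(g)+\frac t2\mathbb E\|f-g\|^2$.*

(ii) *Suppose that a signal is known except for the time $U$ of one jump of size $x$, and that $U$ is uniform on an interval of length $h$. Then $I(U;Y)\ge\log(x^2ht)-C$, for an absolute constant $C$.*

*Proof.* Part (i) is a form of the resolvability bound (Barron [3]). Recall that $\mathrm{KL}(P_f,P_g)=\frac t2\|f-g\|^2$. For the first inequality, compare the law of $(g,Y)$ with $Q(dg)P_g(dY)$ and use convexity. For the second, use $I(f;Y)\le\mathrm{Ent}(g)+I(f;Y\mid g)$ and $I(f;Y\mid g)\le\mathbb E\,\mathrm{KL}(P_f,P_g)$.

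For (ii), the log-likelihood ratio of $U+z/(x^2t)$ against $U$ is a two-sided Brownian motion in $z$, minus $|z|/2$. The largest $|z|$ at which this process is nonnegative has finite mean. Hence the maximum likelihood estimator satisfies $\mathbb E|\hat U-U|\le C/(x^2t)$. The conditional differential entropy of $U$ is at most $\log(2e\,\mathbb E|\hat U-U|)$, while its entropy is $\log h$. $\square$

We now define $Q$. Let $p(k)\propto(2+|k|)^{-1}\log^{-2}(2+|k|)$ be a probability on $\mathbb Z$. Each integer hyperparameter below is drawn independently from $p$, conditioned on its range. Let $Q_0$ be the law of the sum of three independent functions.

- A drift $g_1(u)=ku/l_1$, with $k\in\mathbb Z$ and $l_1\ge1$.
- A random walk $g_2(u)=l_2^{-1}\sum_{i\le nu}\theta_i$. We draw $n,l_2,K\ge1$, then a distribution on $\{-K,\dots,K\}$ uniformly from the simplex, then $\theta_1,\dots,\theta_n$ independently from this distribution.
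- A step function $g_3$ with $k'\ge0$ jumps at independent uniform times. The sizes are $z_i/l_3$, with $l_3\ge1$ and $z_i$ independent of law $p$.

Finally, $Q(dg)\propto(1+\|g\|^2)^{-1}Q_0(dg)$. This prior has a finite second moment and does not depend on $\varepsilon$.

For $t>e$, we also define an estimator $\tilde f$. Put $t'=t(1-1/\log t)$ and draw $s$ uniformly in $[t',t]$. Add noise to $Y$ so as to reduce the sample size to $s$, and apply $\hat f^Q$.

**3.2. Performance of the Bayes rule.**

**Theorem 3.** *For every Lévy process satisfying $(H)$, the posterior mean $\hat f^Q$ satisfies*
$$\limsup_{t\to\infty}\frac{\bar R(t)}{\bar B(t)}\le\frac32.$$
*Suppose in addition that the process has a positive index, in the sense that $\log\Psi(r)/\log(1/r)\to\alpha>0$ as $r\to0$. Then $\bar R(t)/\bar B(t)\to1$, and the risk of $\tilde f$ at sample size $t$ is at most $(1+o(1))B(t')$, where $t'\sim t$.*

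*Proof.* First, $\mathcal I(t)$ is finite. Indeed, let $g$ keep only the jumps of modulus larger than $1$, with each size rounded to an integer $z\neq0$ and its time rounded to a multiple of $z^{-2}$. By $(H)$, $g$ has finite entropy. Also $\mathbb E\|f-g\|^2<\infty$, so Lemma 1(i) applies. Thus (5) and (6) give
$$\bar R(t)\le\bar B(t)+2\mathcal D(t).\tag{7}$$

Put $N=N_\varepsilon$, $r=\varepsilon\sqrt N$ and $A=N^{1/16}$. Since $N=1+\Psi(r)$, we have $r\to0$ and $N=O(r^{-2})$. In particular $Ar\to0$, and $\log N$ and $\log(1/r)$ are $O(\log t)$. Let
$$T=\int_{|x|>Ar}\log(|x|/r)\,\nu(dx).$$
We shall prove that
$$\mathcal D(t)\le(1+o(1))T+O\Big(\frac N{\log^2N}+\log t\Big).\tag{8}$$
Write $f(u)=bu+M(u)+H(u)$, where $H$ is the sum of the jumps of modulus larger than $Ar$ and $M$ is a martingale. We approximate the three terms independently. By the cost of an approximation we mean the divergence of its law from the corresponding component of $Q_0$.

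*The drift.* We have $|b|\le C+\nu(|x|>Ar)\le C+N$. Take $l_1=\lceil1/\varepsilon\rceil$ and $k=\lfloor bl_1\rfloor$. The error is at most $\varepsilon$ and the cost is $O(\log t)$.

*The martingale.* Its variance per unit time satisfies $v\le A^2r^2N$. Take $n=\lceil A^3N\rceil$ and $l_2=\lceil\sqrt{nA}/r\rceil$. Let $X_i$ be the increments of $M$ on the grid of step $1/n$. Let $\theta_i$ be an unbiased random rounding of $l_2X_i$ to a neighbouring integer, performed independently for each $i$. Then
$$\mathbb E\|M-g_2\|^2\le v/n+n/l_2^2\le2r^2/A.$$
Moreover $n\,\mathbb EX_1^4\le(Ar)^2v+3v^2/n\le4A^4r^4N$. Hence $K=1+\max_i|\theta_i|$ satisfies
$$\mathbb EK\le2+2l_2ArN^{1/4}=O(N^{15/16}).$$
The uniform mixture on the simplex gives equal mass to all empirical distributions, of which there are at most $(n+1)^{2K}$. It therefore gives each sequence in $\{-K,\dots,K\}^n$ at least $(n+1)^{-2K}$ times its probability under any i.i.d. law. The cost is at most
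$$2\,\mathbb EK\log(n+1)+O(\log t)=O(N/\log^2N+\log t).$$

*The large jumps.* Take $l_3=\lceil(\log N)/r\rceil$ and $g_3=\lfloor l_3H\rfloor/l_3$. The error is at most $r/\log N$. Given the number of jumps, their ordered times have the same law as under $Q_0$ and are independent of the sequence of sizes. So only the number and the rounded sizes contribute to the cost. A jump $x$ gives an integer $z$ with $|z|\le l_3|x|+1$, and
$$-\log p(z)\le(1+o(1))\log(|x|/r)\quad\text{uniformly in }|x|>Ar.$$
The cost is at most $(1+o(1))T+O(\log t)$.

For $g=g_1+g_2+g_3$ we obtain $t\,\mathbb E\|f-g\|^2=O(N/\log^2N)$, since $tr^2=N$. Passing from $Q_0$ to $Q$ adds at most $\mathbb E\log(1+\|g\|^2)$ to the cost. This is bounded, because $(H)$ implies $\mathbb E\log(1+\sup|f|)<\infty$ (Theorems 25.3 and 25.18 of [18]). Now (8) follows from Lemma 1(i).

We next bound $\bar B$ from below. By Theorem 2 and the monotonicity of $B$, we have $\bar B(t)\ge tB(t)\ge cN$. Since $sB(s)\to\infty$, we also have $\bar B(t)/\log t\to\infty$. So the last term of (8) is $o(\bar B(t))$.

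Cut $[0,1]$ into $n'=\lceil N\log N\rceil$ equal cells. Reveal everything except the position, within its cell, of each jump of $H$ that is alone in its cell. The cells are then independent experiments. A jump is alone with probability at least $e^{-1/\log N}$. By Lemma 1(ii), such a jump $x$ contributes information at least
$$\log(x^2t/n')-C=(2-o(1))\log(|x|/r),$$
uniformly in $|x|>Ar$. Hence $\bar B\ge2\mathcal I\ge(4-o(1))T$. With (8), this gives $2\mathcal D\le(\frac12+o(1))\bar B$, and (7) proves the first assertion.

Under the additional assumption, $N=r^{-\alpha+o(1)}$, so $\log N$ is of order $\log t$. Furthermore,
$$T\le\Psi(Ar)\log(1/r)+O(1)\le N^{1-\alpha/16+o(1)}.$$
Thus $\mathcal D(t)=O(N/\log^2t)$, and $\bar R/\bar B\to1$. Finally, since $R(s)\ge B(s)$ for all $s$, (7) shows that the risk of $\tilde f$ is
$$\frac1{t-t'}\int_{t'}^tR(s)\,ds\le B(t')+\frac{2\mathcal D(t)\log t}t=B(t')+o(N/t).$$
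Theorem 2 ends the proof. $\square$

**Corollary 3.** *For every nondegenerate strictly $\alpha$-stable process, $0<\alpha\le2$, we have $R_\varepsilon(\tilde f,\Pi)/B_\varepsilon(\Pi)\to1$.*

*Proof.* Let $\gamma=\alpha/(\alpha+2)$. By scaling, $\mathcal I(t)=\mathcal J(t^\gamma)$, where $\mathcal J(y)$ is the information obtained by observing the process on $[0,y]$ with unit noise. The chain rule and the independence of increments show that $\mathcal J$ is superadditive, so $\mathcal J(y)/y$ has a limit.

The proof of Theorem 3 gives $\mathcal D=o(\bar B)$, hence $\bar B\sim2\mathcal I$ by (5) and (6). By Theorems 1 and 2, $\bar B(t)$ is of order $t^\gamma$. Therefore $\bar B(t)\sim ct^\gamma$ with $0<c<\infty$. As $B$ is monotone, $B(t)\sim c\gamma t^{\gamma-1}$, so $B(t')\sim B(t)$. $\square$

**3.3. Optimality of the factor $3/2$.**

**Theorem 4.** *For every estimator there is a Lévy process satisfying $(H)$, with jumps in $(0,1]$, such that*
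$$\limsup_{t\to\infty}\frac{\bar R(t)}{\bar B(t)}\ge\frac32\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{R(t)}{B(t)}\ge\frac32.$$

*Proof.* We use subordinators without drift and with jumps in $(0,1]$, indexed by their Lévy measures. They satisfy $\bar B=2\mathcal I$. It suffices to find an infinite measure $\nu$ and numbers $t_k>k$ such that, for all $k\ge1$,
$$\int_k^{t_k}R_\nu(s)\,ds>(3-1/k)\,\mathcal I_\nu(t_k).\tag{9}$$

Each inequality (9) is preserved when we add to $\nu$ a measure $\nu'$ on $(0,1]$ with $\int x\,\nu'(dx)$ small enough. Indeed, this adds to $f$ an independent subordinator $S$ with $\mathbb E\|S\|^2$ small. By the chain rule, $\mathcal I(t)$ increases by at most $\frac t2\mathbb E\|S\|^2$. The risk at a fixed signal is a supremum of continuous truncated risks, so it is lower semicontinuous on $L_2$. Fatou's lemma then controls the left side.

Starting from $\nu_0=0$, suppose that $\nu_{k-1}$ has finitely many atoms, has mass $\lambda_0$, and satisfies the first $k-1$ inequalities. Choose $\gamma_k\in(0,1]$ so that these are preserved whenever $\int x\,\nu'(dx)\le\gamma_k$. Choose $\lambda\ge1$ and then $\eta>0$ such that
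$$3\lambda>(3-1/k)(\lambda_0+\lambda),\qquad2\eta\lambda\le2^{-k}\min_{i\le k}\gamma_i.$$
For $\mathbf x\in[\eta,2\eta]^n$, put
$$\nu_{\mathbf x}=\nu_{k-1}+\frac\lambda n\sum_{i=1}^n\delta_{x_i}.$$
Round the jump times to a grid with $\lceil t\rceil$ cells. For a path with $K'$ jumps, the squared error is at most $K'^2/t$. Lemma 1(i) gives, for $t\ge1$ and uniformly in $\mathbf x$,
$$\mathcal I_{\nu_{\mathbf x}}(t)\le(\lambda_0+\lambda)\log t+C.\tag{10}$$
Here and below, $C$ may depend on $n$, but not on $t$.

Now draw $\mathbf x$ uniformly, and let $\bar\Pi$ be the resulting mixture prior. There are $K$ new jumps, where $K$ is Poisson with mean $\lambda$, and each has a uniform label in $\{1,\dots,n\}$. Cut $[0,1]$ into $n$ equal cells. Reveal the component with Lévy measure $\nu_{k-1}$, and the labels and cells of the new jumps.

Let $\mathcal E$ be the event that the labels are distinct, that no two new jumps lie in equal or adjacent cells, and that none lies in the first or last cell. On $\mathcal E$, the sizes are independent and uniform on $[\eta,2\eta]$. Each can be estimated from the two neighbouring cells with a Gaussian error of variance $2n/t$. The sizes therefore carry information at least $K(\frac12\log t-C)$. Given the sizes, the times carry at least $K(\log t-C)$, by Lemma 1(ii). Thus
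$$\mathcal I_{\bar\Pi}(t)\ge\tfrac32\,\mathbb E[K\mathbf 1_{\mathcal E}]\log t-C.$$
Since no estimator improves on the Bayes rule of $\bar\Pi$, averaging over $\mathbf x$ gives
$$\mathbb E\int_k^tR_{\nu_{\mathbf x}}(s)\,ds\ge2\mathcal I_{\bar\Pi}(t)-2\mathcal I_{\bar\Pi}(k)\ge3\,\mathbb E[K\mathbf 1_{\mathcal E}]\log t-C.$$

As $n\to\infty$, $\mathbb E[K\mathbf 1_{\mathcal E}]\to\lambda$. Take $n$ large, and then $t_k$ large. Comparison with (10) shows that some $\nu_k=\nu_{\mathbf x}$ satisfies the $k$th inequality, as well as the earlier ones.

The increasing limit $\nu$ has infinite mass, and $\int x\,(\nu-\nu_{k-1})(dx)\le\gamma_k$ for every $k$. It therefore satisfies (9) for all $k$. $\square$

**Concluding remarks.** On the class of Lévy priors, the maxisets of priors proposed in [16] have a largest element at every rate $\rho_\varepsilon\ge\varepsilon$, and one estimator attains all of them. For Lévy processes satisfying $(H)$, the price of adaptation in accumulated risk is exactly $3/2$.

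Some questions remain. For the risk at a single noise level, Corollary 1 and Theorem 4 show that the best asymptotic factor under $(H)$ is finite and at least $3/2$, but we have not determined it. Our results concern quadratic loss and $\sigma_k=1$; the other losses and the inverse problems of [16] are not treated. Finally, we make no claim about the computational cost of the estimators.

## 4. Appendix

Fix a degree $d$. In Lemma 2 and in the proof of Proposition 1, constants depend only on $d$. For an interval $I$, let $\chi_I^2$ be the supremum of $(\int_IP\,dW)^2$ over the polynomials $P$ of degree at most $d$ with $\int_IP^2=1$.

**Lemma 2.** *There is a constant $K_0'$ such that $Z=\sup_\tau\big(\sum_{I\in\tau}\chi_I^2-K_0'\Lambda(\tau)\big)_+$ has finite expectation.*

*Proof.* Extend $W$ to $[0,2]$. For $i\ge0$ and $0\le k<2^i$, say that $I$ has type $(i,k)$ if its left endpoint lies in $[k2^{-i},(k+1)2^{-i})$ and $2^{-i-1}<|I|\le2^{-i}$. A partition has at most two intervals of each type.

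Let $\zeta_{i,k}$ be the supremum of $\chi_I^2$ over the intervals of type $(i,k)$. By scaling, these variables have a common law. Integration by parts gives $\zeta_{0,0}\le C\sup_{[0,2]}W^2$, so this law has an exponential tail. For fixed $i$, the variables with $k$ even are independent, and so are those with $k$ odd.

Let $n=2^l$ and set
$$V_{i,k}=\big(\zeta_{i,k}-A(i-l)_+\big)_+,\qquad S_l=\sum_{i,k}V_{i,k},$$
where the constant $A$ is so large that $(\mathbb EV_{i,k}^4)^{1/4}\le C4^{-(i-l)_+}$. For every partition,
$$\sum_{I\in\tau}\chi_I^2\le\frac A{\log2}\sum_{I\in\tau}\ell_n(I)+2S_l.$$
We have $\mathbb ES_l\le C_0n$. Using independence within each level and Minkowski's inequality across levels,
$$\big(\mathbb E|S_l-\mathbb ES_l|^4\big)^{1/4}\le C\sum_i2^{i/2}4^{-(i-l)_+}\le C\sqrt n.$$
Hence $\mathbb E(S_l-(C_0+1)n)_+\le C/n$, which is summable over $l$. The lemma holds with $K_0'=\max(A/\log2,\,2C_0+2)$. $\square$

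*Proof of Proposition 1.* We first study $\hat f_d$. Fix $(g,\omega)$, and let $(\varphi,\tau)\in\mathcal S_d$ be arbitrary. The common refinement of $\tau$ and $\omega$ may contain very short intervals, whose cost is controlled by neither partition. We remove them as follows.

Call the intervals of the common refinement *cells*. A cell $J$ is *mixed* if it belongs to neither $\tau$ nor $\omega$. One of its endpoints, say $y$, is then a knot of $\omega$ only, and the other is a knot of $\tau$ only. Let $J'$ be the cell on the other side of $y$. There are two possibilities:

- $J'\in\omega$;
- $J'$ is mixed, $(J')'=J$ and $J\cup J'\in\tau$.

Call $J$ *short* if it is mixed and $|J|<|J'|$. In that case $J'$ is not short. Merge each short cell $J$ with $J'$, and let $\tau'$ be the resulting partition. Each interval of $\tau'$ consists of one cell that is not short, called its core, and of at most two smaller cells.

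We claim that
$$\Lambda(\tau')\le4\big(\Lambda(\tau)+\Lambda(\omega)\big).\tag{11}$$
Let $n$ be the larger of the integers attaining $\Lambda(\tau)$ and $\Lambda(\omega)$. It is enough to bound the sum of $\ell_n(J)$ over the cores. A core that is not mixed belongs to $\tau$ or $\omega$. A mixed core satisfies $|J|\ge|J'|$. So $\ell_n(J)\le\ell_n(J')$ in the first case above, and $\ell_n(J)\le2\ell_n(J\cup J')$ in the second. Each interval of $\omega$ receives total weight at most $3$, and each interval of $\tau$ at most $4$. This proves (11).

On each interval of $\tau'$, let $\psi$ be the polynomial equal to $\varphi-g$ on the core. The interval is at most three times as long as its core, so equivalence of norms on polynomials gives $\|\psi\|\le C_1\|\varphi-g\|$. By Lemma 2,
$$2\varepsilon\int\psi\,dW\le\tfrac18\|\varphi-g\|^2+8C_1^2\varepsilon^2\big(K_0'\Lambda(\tau')+Z\big).\tag{12}$$

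The function $\varphi-g-\psi$ vanishes outside the short cells. On a short cell adjacent to the knot $y$ of $\omega$, it equals $\pm P_y$, where $P_y$ is the difference of the two polynomial pieces of $g$ that meet at $y$. This polynomial does not depend on $\varphi$. Put $\eta=1/(8(1+C_1)^2)$ and
$$U_y=\sup_J\Big(2\varepsilon\Big|\int_JP_y\,dW\Big|-\eta\int_JP_y^2\Big),$$
where $J$ ranges over the subintervals of $[0,1]$ with endpoint $y$. The exponential martingale inequality, applied on both sides of $y$ and with both signs, gives $\mathbb P(U_y>x)\le4e^{-\eta x/(2\varepsilon^2)}$. So $\mathbb EU_y\le C\varepsilon^2$. Each knot of $\omega$ is adjacent to at most one short cell, whence
$$2\varepsilon\int(\varphi-g-\psi)\,dW\le\tfrac18\|\varphi-g\|^2+\sum_yU_y.\tag{13}$$

Set $K_d=32C_1^2K_0'$. From (11)–(13) and $\|\varphi-g\|^2\le2\|\varphi-f\|^2+2\|g-f\|^2$, we get, simultaneously for all $(\varphi,\tau)$,
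$$\mathrm{crit}(\varphi,\tau)-\mathrm{crit}(g,\omega)\ge\tfrac12\|\varphi-f\|^2-\tfrac32\|g-f\|^2-2K_d\varepsilon^2\Lambda(\omega)-8C_1^2\varepsilon^2Z-\sum_yU_y.$$
The criterion is thus bounded below. Since $\omega$ has at most $\Lambda(\omega)$ knots,
$$\mathbb E_f\|\hat f_d-f\|^2\le3\|g-f\|^2+C\varepsilon^2\Lambda(\omega).\tag{14}$$

It remains to treat the choice of the degree. Condition on $Y^+$ and put $e_k=\|\hat f_k-f\|$. The difference between the values of (4) at $k$ and at $d$ is
$$e_k^2-e_d^2-2\varepsilon'\xi_k\|\hat f_k-\hat f_d\|+\varepsilon'^2(k-d)\ge\tfrac12e_k^2-\tfrac32e_d^2-\varepsilon'^2d-\varepsilon'^2(4\xi_k^2-k),$$
where each $\xi_k$ is standard normal. Since $\sum_k\mathbb E(4\xi_k^2-k)_+<\infty$, we obtain
$$\mathbb E_f\|\hat f^*-f\|^2\le3\,\mathbb E_fe_d^2+C\varepsilon^2.$$
We conclude by (14), applied at the noise level $\varepsilon'$. $\square$

*Proof of Proposition 2.* Constants now depend only on $j$ and $\beta$. We distinguish three cases.

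*Case 1: $j=0$.* Extend $b(u)=L(u)-uL(1)$ periodically, and set
$$F_v(u)=b(u+v)-b(v)+uL(1),\qquad u\in[0,1].$$
This path is obtained by shifting the increments of $L$ cyclically. It has the law of $L$ and the same endpoint. We may therefore take the signal to be $F_V$, with $V$ uniform on the circle and independent of $L$, and reveal $L$.

The function $\Delta(w)=\|b(\cdot+w)-b\|^2$ is continuous, vanishes at $0$, and has mean $2\|b-\int b\|^2$. Choose $w$ such that
$$\Delta(w)=\delta^2:=\min\Big(1,\,2\Big\|b-\int b\Big\|^2\Big).$$
We have
$$\|F_{v+w}-F_v\|^2=\delta^2+\big(b(v+w)-b(v)\big)^2.$$
By Markov's inequality, this lies between $\delta^2$ and $3\delta^2$ for a set of $v$ of measure at least $1/2$. For two signals at distance $D$, the average of the two risks is at least $\frac14D^2\Phi(-D/2)$, where $\Phi$ is the normal distribution function. Since $V$ and $V+w$ have the same law, the risk given $L$ is at least $c\delta^2$.

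Let $X=\int_0^1\sin(2\pi u)\,dL(u)$. Projecting $b$ on $\cos(2\pi u)$ gives $\delta^2\ge\min(1,X^2/\pi^2)$. On the other hand,
$$\int_0^1\big(1-\cos(x\sin2\pi u)\big)\,du\ge c\min(1,x^2),$$
because the left side is positive for $x\ne0$, equivalent to $x^2/4$ at zero, and tends to $1$ at infinity. The Lévy–Khintchine formula then yields $|\mathbb Ee^{iX}|\le e^{-c\Psi(1)}$. Hence
$$2\,\mathbb E\min(1,X^2)\ge\mathbb E(1-\cos X)\ge1-e^{-c\beta},$$
and $\mathbb E\delta^2\ge c$.

*Case 2: $j\ge1$, and the Gaussian variance satisfies $a\ge\beta/2$.* Fix a unit vector $e\in L_2[0,1]$ orthogonal to the polynomials of degree at most $j$. We can write $L=\sqrt a\,\xi\,\mathcal Ve+L'$, with $\xi$ standard normal and independent of $L'$. The vector $\Xi$ depends only on $L'$. After revealing $L'$, the Bayes risk is $z/(1+z)$, where $z=a\|\mathcal V^{j+1}e\|^2\ge c$.

*Case 3: $j\ge1$ and $a<\beta/2$.* Choose $r_0>0$ such that $\int_{|x|>r_0}\min(1,x^2)\,\nu(dx)\ge\beta/3$. Reveal everything except the times of the jumps of modulus larger than $r_0$. Let $x_1,\dots,x_k$ be their sizes, in decreasing order of modulus, with ties broken at random. Their times $U_1,\dots,U_k$ are independent and uniform, and
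$$F(u)=\sum_ix_i\frac{(u-U_i)_+^j}{j!}+\text{a known function}.$$

Split the indices into consecutive groups $G$ of size $j+1$, discarding an incomplete last group. Put
$$x_G=\min_{i\in G}\min(1,|x_i|),\qquad S=\sum_Gx_G^2.$$
Then $(j+1)S\ge\sum_{i>j}\min(1,x_i^2)$. Divide $[0,1]$ into $j+1$ equal parts, and let $T_l$ be the sum of $\min(1,x_i^2)$ over the jumps in part $l$. At least one part contains none of the $j$ largest jumps, so $(j+1)S\ge\min_lT_l$. Unconditionally, the $T_l$'s are independent, with mean $\mu\in[\beta/(3j+3),1]$ and second moment at most $2\mu$. The Paley–Zygmund inequality gives $\mathbb P(T_l\ge\mu/2)\ge\mu/8$. Consequently,
$$\mathbb P(S\ge c)\ge c.\tag{15}$$

We now condition on the revealed data and suppose that $S>0$. We apply the van Trees argument (see Gill and Levit [9]) along a vector field that preserves $\Xi$. Fix a smooth probability density $\kappa$ whose support is a compact set of points of $(0,1)^{j+1}$ with distinct coordinates. Define
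$$v_i(U)=\frac{x_G^2}{S\,x_i}\,\frac{\kappa(U_G)}{\prod_{l\in G,\,l\ne i}(U_i-U_l)}\quad(i\in G),\qquad\partial=\sum_iv_i\frac{\partial}{\partial U_i},$$
with $v_i=0$ for the discarded indices.

A divided difference of order $j$ annihilates the polynomials of degree less than $j$, and maps $u^j$ to $1$. Therefore $\partial\,\Xi=0$, and $\vartheta=\int_0^1F$ satisfies
$$\partial\vartheta=\frac{(-1)^{j+1}}{j!}\sum_G\frac{x_G^2}S\kappa(U_G),\qquad|\mathbb E\,\partial\vartheta|=\frac1{j!}.$$
Since $j\ge1$, the map $U\mapsto F$ is continuously differentiable in $L_2$, and $\|\partial F\|\le C$. The contributions of the groups to $\operatorname{div}v$ are independent, centred, and bounded by $Cx_G/S$. Thus $\mathbb E(\operatorname{div}v)^2\le C/S$.

Let $\hat\vartheta(Y,\Xi)$ be an estimator of $\vartheta$ with finite risk. By approximation in mean square, we may suppose that it is a finite sum of products of a bounded function of $Y$ and a smooth function of $\Xi$. Since $\partial\,\Xi=0$, differentiating the Gaussian likelihood gives
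$$\partial\,\mathbb E[\hat\vartheta\mid U]=\mathbb E\Big[(\hat\vartheta-\vartheta)\int\partial F\,dW\,\Big|\,U\Big].$$
We integrate by parts in $U$. There is no boundary term, so
$$\mathbb E\,\partial\vartheta=\mathbb E\Big[(\hat\vartheta-\vartheta)\Big(\int\partial F\,dW+\operatorname{div}v\Big)\Big].$$
By the Cauchy–Schwarz inequality, $\mathbb E(\hat\vartheta-\vartheta)^2\ge cS/(1+S)$. Since $\|\hat F-F\|\ge|\int\hat F-\vartheta|$, the result follows from (15). $\square$
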